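# Learning Approximate Majority Winners for Ordinal Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study ordinal ranking when the examples carry ranks but no costs. Each example votes between two predictions according to its own unknown V-shaped cost. The *majority regret* of a ranker is the largest margin by which a member of a reference class can outvote it. Consider any class on $K$ ranks whose extended binary classifiers have finite VC dimension $d\ge1$. We prove that the optimal worst-case majority regret from $N\ge d$ examples is $\sqrt{d/N}$, up to factors logarithmic in $N$ and with no dependence on $K$. Under this criterion, every class is therefore statistically as hard as its binary counterpart, up to those factors. The learned ranker is deterministic, and in general it must lie outside the class. The learner that attains the rate is not efficient. We also give a boosting approach that reaches regret $\epsilon$ with $O(\epsilon^{-2}\log K)$ calls to an agnostic learner for the binary class.

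## 1 Introduction

Ordinal ranking is the task of predicting a label, such as a rating or a grade, from an ordered set $\{1,\dots,K\}$. The order of the ranks is meaningful, while the distances between them are not. Yet the theory of the task usually starts by putting numbers back. Each example is given a V-shaped cost vector, and the learner minimizes the expected cost.

In that setting, Li and Lin [2] reduced ordinal ranking to the binary questions "is the rank greater than $k$?". Lin and Li [1] added a reverse reduction and a boosting approach based on the weighted median. They concluded that, under an assumption on the expected costs, the ordinal and binary problems are equally hard. They also noted that this equivalence ignores both the number of examples $N$ and the number of ranks $K$.

Most data sets record only the rank that each person likes best. We do not know whether someone who gives three stars would rather be shown two or four, and we cannot compare one person's dislike with another's. What remains meaningful is a vote between two rankers. This suggests a question. *Can we learn, from ranks alone, a ranker that no member of a given class outvotes, whatever the costs are? If so, is it harder than binary classification?*

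In this paper, we answer the question for every class $\mathcal R$ of rankers with finitely many ranks. Let $\rho(h)$ be the largest margin by which a member of $\mathcal R$ can outvote $h$. Let $d$ be the VC dimension of the binary class that the reduction of [2] associates with $\mathcal R$. For $1\le d\le N$, Theorems 2 and 3 give

$$
\frac1{340}\sqrt{\frac{d}{N\log_2(125N)}}\;\le\;\inf_{\text{learner}}\ \sup_{\mathcal P}\ \mathbb E\,\rho(h)\;\le\;250\sqrt{\frac dN}\,\ln(6N^2)+\frac1N . \tag{1}
$$

The optimal excess error for the binary class is of order $\sqrt{d/N}$ [16]. So for the majority criterion, (1) is an equivalence that holds class by class, is quantitative in $N$, and does not involve $K$. Under any V-shaped costs, even costs chosen after training, no member of $\mathcal R$ is strictly cheaper than the learned ranker on more than a fraction $\frac12+\tilde O(\sqrt{d/N})$ of the population.

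Comparing predictors by how often they win is an old idea. For a single input, Black [3] showed that the median cannot be outvoted. Pitman [4] compared estimators in this way under a fixed distance. Regression depth [5] is essentially our criterion for affine functions, and the depth that a hyperplane can guarantee decays with the dimension [5, 6]. Other work learns a best response to one given regressor [7], an unbeaten random mixture of policies from observed comparisons [8], or a winner from a sample of candidates [9]. Social choice theory constructs small undominated committees for known voters [10, 11]. To our knowledge, none of these results learns a majority winner against a class of functions from labels alone.

Our upper bound borrows three ideas: stable lotteries [10], exponential weights played against a pointwise minimax prediction [12, 13], and the rounding method of Noarov and Roth [14]. The last two, combined with a standard cover of the class, would leave a factor $\sqrt{\log K}$. We remove it with a technique that we call *anchoring*, which learns a short input-dependent list of ranks. Lists also serve to shrink the label set in multiclass learning [15]. There, a list has to retain correct predictions. Here, it has to separate the label from the prediction of every competitor.

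Section 2 defines the problem, and Section 3 develops the anchoring technique. Section 4 proves both sides of (1). Section 5 gives the boosting approach and a reverse reduction, and Section 6 concludes.

## 2 Background

We first define the majority regret. We then relate it to binary classification and show why the usual learning arguments do not apply.

### 2.1 Problem Setup

Let $\mathcal X\subseteq\mathbb R^D$ and $\mathcal K=\{1,\dots,K\}$ with $K\ge2$. Training examples $(x,y)$ are drawn i.i.d. from an arbitrary distribution $\mathcal P$ on $\mathcal X\times\mathcal K$. A ranker is a function $\mathcal X\to\mathcal K$, and $\mathcal R$ is a fixed class of rankers. A learner may use random bits during training, and it may return any ranker. We write $[\![\cdot]\!]$ for the indicator. As usual in VC theory, we assume measurability, which is automatic for a countable class of measurable rankers.

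A cost vector $\mathbf c\in\mathbb R^K$ is *V-shaped* for $y$ if it is non-increasing up to $y$ and non-decreasing from $y$ on. It is *strictly* V-shaped if both parts are strict. For a challenging rank $a$ and an incumbent rank $b$, define

$$
\phi(a,b,y)=[\![a>b]\!]\big(2[\![y>b]\!]-1\big)+[\![a<b]\!]\big(2[\![y<b]\!]-1\big).
$$

Thus $\phi=1$ if $a$ and $y$ lie strictly on the same side of $b$, $\phi=0$ if $a=b$, and $\phi=-1$ otherwise. The *margin* of $r$ over $h$ and the *majority regret* of $h$ are

$$
\operatorname{mar}(r,h)=\mathbb E\,\phi\big(r(x),h(x),y\big),\qquad \rho(h)=\sup_{r\in\mathcal R}\operatorname{mar}(r,h).
$$

The next lemma shows that $\rho$ is exactly the worst outcome of a vote.

**Lemma 1.** *Attach to each example, in any manner, a cost vector $\mathbf c$ that is V-shaped for its $y$. Then every $r\in\mathcal R$ satisfies*

$$\Pr\big(\mathbf c[r(x)]<\mathbf c[h(x)]\big)\le\tfrac12+\tfrac12\rho(h).$$

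*If the costs are strictly V-shaped, then*

$$\Pr\big(\mathbf c[r(x)]<\mathbf c[h(x)]\big)-\Pr\big(\mathbf c[r(x)]>\mathbf c[h(x)]\big)\le\operatorname{mar}(r,h).$$

*For each $h$, some choice of strictly V-shaped costs gives equality for all $r$.*

*Proof.* If $\phi(a,b,y)=-1$, then $y\le b<a$ or $a<b\le y$. Hence $\mathbf c[b]\le\mathbf c[a]$, strictly so for strict costs. This gives $[\![\mathbf c[a]<\mathbf c[b]]\!]\le(1+\phi)/2$ in general, and $\operatorname{sign}(\mathbf c[b]-\mathbf c[a])\le\phi$ for strict costs, where $\operatorname{sign}0=0$.

For equality when $b\le y$, take $\mathbf c[k]=y-k$ for $k\le y$ and $\mathbf c[k]=(k-y)/K$ for $k>y$. When $b>y$, take the mirror image. ∎

Write $\Phi_x(a,b)=\mathbb E[\phi(a,b,y)\mid x]$. It equals $2\Pr(y>b\mid x)-1$ for $a>b$, and $2\Pr(y<b\mid x)-1$ for $a<b$. The conditional median of $y$ therefore has $\rho\le0$ for every class, but it cannot be estimated without assumptions on $\mathcal P$. When $K=2$, the regret $\rho$ is the usual excess classification error.

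### 2.2 Reduction Method and Two Obstacles

Following [1, 2], associate with each ranker $r$ the binary classifier

$$g_r(x,k)=2[\![k<r(x)]\!]-1,\qquad 1\le k\le K-1 .$$

Let $d$ be the VC dimension of $\{g_r:r\in\mathcal R\}$, also known as the pseudo-dimension of $\mathcal R$. In Sections 3 and 4 we assume $1\le d<\infty$. We extend every binary classifier by the known answers $g(x,0)=+1$ and $g(x,K)=-1$.

For a ranker $h$, define a distribution $\mathcal Q_h$ of binary examples $(x,k,z)$ as follows. Draw $(x,y)$ from $\mathcal P$, draw $k$ uniformly from $\{h(x)-1,h(x)\}$, and set $z=2[\![k<y]\!]-1$. Let $\operatorname{err}_h(g)$ be the error of $g$ under $\mathcal Q_h$.

**Lemma 2.** *For all rankers $r$ and $h$, $\operatorname{mar}(r,h)=2\big(\operatorname{err}_h(g_h)-\operatorname{err}_h(g_r)\big)$.*

*Proof.* Let $a=r(x)$ and $b=h(x)$. At $k=b$, the two classifiers differ exactly when $a>b$, and then the error of $g_h$ minus that of $g_r$ is $2[\![y>b]\!]-1$. At $k=b-1$, they differ exactly when $a<b$, and then the difference is $2[\![y<b]\!]-1$. ∎

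So $h$ must be nearly optimal for a binary problem that $h$ itself generates. This circularity has two consequences.

First, *the class may contain no good ranker.* Let $x$ be uniform on $\{1,\dots,K\}$, let $y=K$, and let $r_j(x)=1+((x+j)\bmod K)$ for $j\in\mathbb Z_K$. Then $\operatorname{mar}(r_{j+1},r_j)=1-2/K$. Every member, including every cost minimizer, loses almost the whole vote. Here $d\le2$, because each pair $(x,k)$ selects an arc of $\mathbb Z_K$ and three arcs produce at most six patterns.

Second, *margins need not converge uniformly at a rate controlled by $d$.* List the subsets of an $n$-point input space as $A_1,\dots,A_{2^n}$. Take the rankers $2j-1$ and $2j-1+[\![x\in A_j]\!]$ for all $j$, with $K=2^{n+1}$. They form a pointwise chain, so $d=1$. But when $y=K$, their margins include $\Pr(A_j)$ for every $j$.

We use two standard tools. By Sauer's lemma [16], the classifiers $g_r$ produce at most $(m+1)^d$ patterns on any $m$ pairs $(x,k)$. Next, suppose that a family of events produces at most $\Pi$ patterns on any $2n$ points. The relative deviation bound [17] states that, with probability at least $1-\delta$ over $n$ examples, every event $E$ in the family satisfies $\Pr(E)-\widehat{\Pr}(E)\le2\sqrt{\Pr(E)\ln(4\Pi/\delta)/n}$. Consequently,

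$$
\Pr(E)\le2\widehat{\Pr}(E)+\frac{4\ln(4\Pi/\delta)}{n}. \tag{2}
$$

## 3 Anchoring Technique

For a set $A\subseteq\mathcal K$ of *anchors*, let $\operatorname{miss}(A;a,y)$ be $1$ if the closed interval with endpoints $a$ and $y$ contains no anchor, and $0$ otherwise. For a finite ensemble $G$ of rankers, let $G(x)$ be the set of its predictions at $x$, and define

$$\operatorname{miss}(G,r)=\mathbb E\,\operatorname{miss}\big(G(x);r(x),y\big).$$

We want a small ensemble for which this quantity is small for all $r\in\mathcal R$. Section 4 will show that the ranks deep inside the gaps between anchors can then be ignored, however many of them there are.

### 3.1 Anchors for One Challenger

The second obstacle concerns comparisons between two varying rankers. It disappears when one of them is fixed. The minimax step below is the stable lottery argument of [10].

**Lemma 3.** *Let $L=d\ln(4n+1)\le n$. From $n$ examples one can construct a random ensemble $G$ of at most $n$ members of $\mathcal R$ such that, for each fixed $r\in\mathcal R$,*

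$$\mathbb E\,\operatorname{miss}(G,r)\le13\sqrt{L/n}.$$

*The construction does not depend on $r$.*

*Proof.* Let $J=\lfloor\sqrt{n/L}\rfloor\ge1$. Consider a zero-sum game in which one player chooses $G\in\mathcal R^J$ and the other chooses $r\in\mathcal R$. The first player pays the sample average $\widehat{\operatorname{miss}}(G,r)$. Rankers have finitely many restrictions to the sample, so the game is finite.

Given a mixed strategy of the second player, draw $r_0,r_1,\dots,r_J$ independently from it. At an example $(x,y)$, call $j$ *isolated* if no $r_i(x)$ with $i\ne j$ lies in the closed interval between $y$ and $r_j(x)$. At most one isolated index has $r_j(x)\ge y$, and at most one has $r_j(x)<y$. By symmetry, index $0$ is isolated with probability at most $2/(J+1)$. By the minimax theorem, there is thus a distribution over $G$ under which

$$\mathbb E_G\,\widehat{\operatorname{miss}}(G,r)\le\frac2{J+1}\quad\text{for all }r\in\mathcal R.$$

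We draw $G$ from this distribution.

Now fix $r$ before the sample is drawn. Whether a member $r'$ of $G$ lies between $y$ and $r(x)$ is determined by

$$g_{r'}\big(x,\min(y,r(x))-1\big)\quad\text{and}\quad g_{r'}\big(x,\max(y,r(x))\big).$$

As $G$ varies, the events $\{\operatorname{miss}(G(x);r(x),y)=1\}$ therefore produce at most $(4n+1)^{dJ}$ patterns on $2n$ examples. Applying (2) with $\delta=1/n$ gives

$$\mathbb E\,\operatorname{miss}(G,r)\le\frac4{J+1}+\frac{4JL+4\ln(4n)+1}{n}\le\frac4{J+1}+\frac{9JL}{n}\le13\sqrt{L/n}.\qquad∎$$

### 3.2 Anchors for All Challengers

Lemma 3 does not protect against a challenger chosen after $G$. The order of the ranks closes this gap, without any union bound over $\mathcal R$.

**Lemma 4.** *Suppose that a random ensemble $G$ satisfies $\mathbb E\,\operatorname{miss}(G,r)\le\epsilon$ for each $r\in\mathcal R$. Let $G^*$ be the union of $\ell$ independent copies of $G$. Then*

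$$\sup_{r\in\mathcal R}\operatorname{miss}(G^*,r)\le2\epsilon+Y,$$

*where $Y\ge0$ is a random variable with $\mathbb EY\le2^{1-\ell}$.*

*Proof.* Let $p(x,y,a)=\Pr_G\big(\operatorname{miss}(G(x);a,y)=1\big)$. For each $(x,y)$, let $a^+$ be the smallest $a\ge y$ with $p(x,y,a)\le\frac12$, and let $a^-$ be the largest such $a\le y$. These ranks do not depend on the draws. Put

$$Y(x,y)=\operatorname{miss}(G^*(x);a^+,y)+\operatorname{miss}(G^*(x);a^-,y),$$

omitting a term if its rank does not exist. By independence, each term has expectation at most $2^{-\ell}$.

If $p(x,y,a)\le\frac12$, then $a^+$ or $a^-$ lies in the closed interval between $y$ and $a$. In that case $\operatorname{miss}(G^*(x);a,y)\le Y(x,y)$. Otherwise $2p(x,y,a)>1$. So for every $a$,

$$\operatorname{miss}(G^*(x);a,y)\le2p(x,y,a)+Y(x,y).$$

Set $a=r(x)$ and average over $(x,y)$. The first term contributes at most $2\epsilon$. The average $Y$ of the second term does not depend on $r$. ∎

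**Theorem 1.** *Let $L=d\ln(4n+1)\le n$. From $n\ell$ examples one can construct an ensemble $G$ of at most $n\ell$ members of $\mathcal R$ such that, with probability at least $1-2n2^{-\ell}$,*

$$\sup_{r\in\mathcal R}\operatorname{miss}(G,r)\le27\sqrt{L/n}.$$

*Proof.* Run Lemma 3 on $\ell$ disjoint samples and take the union. In Lemma 4, Markov's inequality gives $\Pr(Y>1/n)\le2n2^{-\ell}$, and $1/n\le\sqrt{L/n}$. ∎

The proof uses $d$ only through Sauer's lemma, so $d$ may be any upper bound on the dimension.

## 4 Regret Bounds via Anchoring

We now use the anchors to learn a ranker. The learner keeps weights on possible challengers and answers them with their weighted median.

### 4.1 Prediction Steps

The median may fall in a long gap between anchors. We then hedge between the two ends of the gap. For an interval $I\subseteq\mathcal K$ and a set of anchors $A$, let $B(I,A)$ consist of the two endpoints of $I$ and all ranks in $I$ within distance $1$ of an anchor.

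**Lemma 5.** *(hedged median) For every distribution $\nu$ on $I$, there is a distribution $q$ on $B(I,A)$ such that, for all $y\in\mathcal K$,*

$$\mathbb E_{a\sim\nu,\,b\sim q}\,\phi(a,b,y)\le\mathbb E_{a\sim\nu}\operatorname{miss}(A;a,y).$$

*Proof.* Let $s(b)=\nu\{a>b\}-\nu\{a<b\}$. This function is non-increasing, and $s(\min I)\ge0\ge s(\max I)$. The mean $\mathbb E_a\phi(a,b,y)$ equals $s(b)$ if $y>b$, equals $-s(b)$ if $y<b$, and is at most $-|s(b)|$ if $y=b$.

If $s$ vanishes at a point of $B(I,A)$, let $q$ be concentrated there. Otherwise there are consecutive points $b<b'$ of $B(I,A)$ with $s(b)=u>0$ and $s(b')=-v<0$. Give them probabilities $v/(u+v)$ and $u/(u+v)$, respectively. Then $s$ has mean zero under $q$, so the left-hand side is at most $0$ whenever $y\le b$ or $y\ge b'$.

If $b<y<b'$, the left-hand side equals

$$\frac{2uv}{u+v}\le\frac{u+v}2\le\nu\big([b,b']\big).$$

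In this case every rank in $[b,b']$ is within distance $1$ of a rank strictly between $b$ and $b'$. Those interior ranks lie in $I$ but not in $B(I,A)$, so $[b,b']$ contains no anchor. Hence $\operatorname{miss}(A;a,y)=1$ for all $a\in[b,b']$. ∎

### 4.2 Training Steps

Algorithm 1 lists the training steps. Steps 2–4 produce a randomized prediction rule. Steps 1 and 5 make it deterministic. They adapt to medians the confidence intervals and rounding cells of Noarov and Roth [14].

---

**Algorithm 1** Anchored median

Input: $N$ examples and $\delta\in(0,1]$. Let $m=\lfloor N/4\rfloor$, $\lambda=\ln(6N/\delta)$, $H=2d\lambda$ and $\eta=\sqrt{H/m}$. Form disjoint samples $S_1,\dots,S_4$ of size $m$.

1. *Clip.* If $x$ occurs $m_x\ge1$ times in $S_1$, let $w_x=\sqrt{\lambda/(2m_x)}$. Let $I(x)$ be the set of ranks $b$ for which the empirical frequencies of $y<b$ and of $y>b$ at $x$ are both at most $\frac12+w_x$. For other inputs, let $I(x)=\mathcal K$. Each $I(x)$ is a nonempty interval. Let $\bar r(x)$ be the point of $I(x)$ nearest to $r(x)$, and let $\bar{\mathcal R}=\{\bar r:r\in\mathcal R\}$.

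2. *Anchor.* Obtain $G$ by applying Theorem 1 to $\bar{\mathcal R}$ and $S_2$, with $\ell=\lceil2\lambda\rceil$ and $n=\lfloor m/\ell\rfloor$. Let $B(x)=B(I(x),G(x))$.

3. *Cover.* Call $(\operatorname{sign}(r(x)-b))_{b\in B(x)}$ the *signature* of $r$ at $x$. Let $\mathcal R_0\subseteq\bar{\mathcal R}$ contain one representative for each sequence of signatures that $\bar{\mathcal R}$ produces on $S_3$.

4. *Weigh.* Let $\mu_1$ be uniform on $\mathcal R_0$. For $t=1,\dots,m$, let $q_t(x)$ be the distribution of Lemma 5 for $I(x)$, $G(x)$ and the law of $r(x)$ under $r\sim\mu_t$. With the $t$-th example $(x_t,y_t)$ of $S_4$, set

$$u_t(r)=\mathbb E_{b\sim q_t(x_t)}\phi(r(x_t),b,y_t)-\operatorname{miss}(G(x_t);r(x_t),y_t),\qquad \mu_{t+1}(r)\propto\mu_t(r)e^{\eta u_t(r)}.$$

5. *Round.* Sort the distinct inputs of $S_1$ lexicographically. Partition $\mathcal X$ into *cells*: these single points, and the open lexicographic intervals that remain. For each cell $Z$, draw an independent uniform $U_Z\in(0,1)$. For $x\in Z$, let $h(x)$ be the $U_Z$-quantile of $\frac1m\sum_tq_t(x)$. Return $h$.

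---

Rounding could be harmful at an input of large probability. The next lemma shows that clipping makes the stakes small at such inputs.

**Lemma 6.** *Let $m\ge1$. With probability at least $1-\delta/3$ over $S_1$, both statements below hold.*

*(a) For all $x$, all $r\in\mathcal R$ and all $b\in I(x)$, $\Phi_x(r(x),b)\le\Phi_x(\bar r(x),b)$.*

*(b) There are numbers $\kappa_Z$ with $\sum_Z\Pr(Z)^2\kappa_Z^2\le16\lambda/m$ such that $|\Phi_x(a,b)|\le\kappa_Z$ for all $x\in Z$ and $a,b\in I(x)$.*

*Proof.* We exclude three bad events.

- The Dvoretzky–Kiefer–Wolfowitz inequality [18] states that an empirical distribution function of $j$ draws has uniform error above $w$ with probability at most $2e^{-2jw^2}$. Condition on the inputs of $S_1$. Except with probability $2me^{-\lambda}$, the error at every observed $x$ is at most $w_x$.
- At most $m$ inputs have mass $p_x\ge8\lambda/m$. By the Chernoff bound, all of them have $m_x\ge mp_x/2$, except with probability $me^{-\lambda}$.
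- Intervals produce at most $(2m+1)^2\le N^2$ patterns on $2m$ points. By (2), every open cell has mass at most $4\ln(24N^2/\delta)/m\le8\lambda/m$, except with probability $\delta/6$.

Since $3me^{-\lambda}\le\delta/6$, the total is at most $\delta/3$.

Outside these events, $I(x)$ contains every conditional median of $y$. Suppose $r(x)>\max I(x)$. For $b<\max I(x)$, the two sides of (a) are equal. For $b=\max I(x)$, the right side is $0$ and the left side is $2\Pr(y>b\mid x)-1\le0$. The case $r(x)<\min I(x)$ is symmetric, and otherwise $\bar r(x)=r(x)$. This proves (a).

For (b), let $x$ be observed and let $a>b$ lie in $I(x)$. Then

$$\tfrac12-2w_x\le\Pr(y\ge a\mid x)\le\Pr(y>b\mid x)\le\tfrac12+2w_x,$$

so $|\Phi_x(a,b)|\le4w_x$. The same holds for $a<b$. Take $\kappa_{\{x\}}=\min(1,4w_x)$, and take $\kappa_Z=1$ for open cells. Every cell then satisfies $\Pr(Z)\kappa_Z^2\le16\lambda/m$. Indeed, either its mass is at most $8\lambda/m$, or it is a point with $\kappa_Z^2\le8\lambda/m_x\le16\lambda/(mp_x)$. Multiply by $\Pr(Z)$ and sum. ∎

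### 4.3 Upper Bound

**Theorem 2.** *Let $1\le d<\infty$. For every $K$, $N$ and $\delta\in(0,1]$, there is a learner whose output $h$ satisfies, for every $\mathcal P$ and with probability at least $1-\delta$,*

$$\rho(h)\le250\sqrt{d/N}\,\ln(6N/\delta).$$

*Proof.* Since $\rho\le1$, we may assume that the right-hand side is below $1$. We then run Algorithm 1. The assumption gives $m\ge N/5\ge6d\lambda^2$. As $\ell\le3\lambda$, it also gives

$$n\ge\frac m{6\lambda}\ge d\lambda\ge d\ln(4n+1).$$

Condition on the event of Lemma 6. Each of the four steps below fails with probability at most $\delta/6$, given the earlier steps.

*Anchors.* At each pair $(x,k)$, either $g_{\bar r}(x,k)=g_r(x,k)$ for all $r$, or $g_{\bar r}(x,k)$ does not depend on $r$. Hence $\bar{\mathcal R}$ has dimension at most $d$. We have $2n2^{-\ell}\le2ne^{-\lambda}\le\delta/6$, so Theorem 1 gives

$$\operatorname{miss}(G,r)\le27\lambda\sqrt{6d/m}\quad\text{for all }r\in\bar{\mathcal R}. \tag{3}$$

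*Cover.* We have $|B(x)|\le3m+2$, and a signature at $x$ is determined by $2|B(x)|$ values of $g_r$. On $2m$ inputs, the number of signature sequences is thus at most

$$\big(4m(3m+2)+1\big)^d\le N^{2d}.$$

In particular $|\mathcal R_0|\le N^{2d}$, and so $|\mathcal R_0|e^{-H}\le\delta/6$.

The events "$r$ and $r'$ have different signatures at $x$" produce at most $N^{4d}$ patterns on $2m$ inputs. By (2), every $\bar r\in\bar{\mathcal R}$ has the same signature as its representative $r_0$, outside a set of mass $4\ln(24N^{4d}/\delta)/m\le16d\lambda/m$. Since $h(x)\in B(x)$, equal signatures give equal values of $\phi$. Therefore

$$\operatorname{mar}(\bar r,h)\le\operatorname{mar}(r_0,h)+32d\lambda/m. \tag{4}$$

*Weights.* We have $u_t(r)\in[-2,1]$, and Lemma 5 gives $\sum_r\mu_t(r)u_t(r)\le0$. By Hoeffding's lemma, $\sum_r\mu_t(r)e^{\eta u_t(r)}\le e^{9\eta^2/8}$. The product of these sums over $t$ equals $\sum_r\mu_1(r)\exp(\eta\sum_tu_t(r))$. So for every $r\in\mathcal R_0$,

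$$\sum_tu_t(r)\le\frac{\ln|\mathcal R_0|}\eta+\frac{9\eta m}8\le3\sqrt{Hm}.$$

The rule $q_t$ is fixed before $(x_t,y_t)$ is seen. The conditional mean of $u_t(r)$ is therefore

$$\mathbb E_x\,\mathbb E_{b\sim q_t(x)}\Phi_x(r(x),b)-\operatorname{miss}(G,r).$$

By the Azuma–Hoeffding inequality, the sum of these means exceeds $\sum_tu_t(r)$ by more than $3\sqrt{Hm}$ with probability at most $e^{-2H}$. Take a union bound over $\mathcal R_0$, and write $\mathbb E_U$ for the expectation over Step 5. We obtain

$$\mathbb E_U\operatorname{mar}(r,h)\le\operatorname{miss}(G,r)+6\sqrt{H/m}\quad\text{for all }r\in\mathcal R_0. \tag{5}$$

*Rounding.* Fix $r\in\mathcal R_0$. Both $r(x)$ and $h(x)$ lie in $I(x)$. So $\operatorname{mar}(r,h)$ is a sum of independent contributions, one for each cell $Z$, of absolute value at most $\Pr(Z)\kappa_Z$. By Hoeffding's inequality and Lemma 6(b), it exceeds its mean by more than $\sqrt{32\lambda H/m}$ with probability at most $e^{-H}$. Another union bound gives

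$$\operatorname{mar}(r,h)\le\mathbb E_U\operatorname{mar}(r,h)+8\lambda\sqrt{d/m}\quad\text{for all }r\in\mathcal R_0. \tag{6}$$

Finally, Lemma 6(a) gives $\operatorname{mar}(r,h)\le\operatorname{mar}(\bar r,h)$ for all $r\in\mathcal R$. Combining this with (3)–(6), and using $\lambda\ge1$ and $m\ge6d\lambda^2$,

$$\rho(h)\le\frac{32d\lambda}m+27\lambda\sqrt{\frac{6d}m}+6\sqrt{\frac{2d\lambda}m}+8\lambda\sqrt{\frac dm}\le100\lambda\sqrt{\frac dm}\le250\lambda\sqrt{\frac dN}.\qquad∎$$

Taking $\delta=1/N$ gives the upper bound in (1).

### 4.4 Lower Bound

The case $K=2$ shows that Theorem 2 is nearly tight for *some* classes. The equivalence requires a bound for *every* class. This does not follow from the binary lower bound, because a ranker can gain votes against challengers that land far from the label.

**Theorem 3.** *For every class $\mathcal R$ with $1\le d\le N$ and every learner that uses $N$ examples, there is a distribution $\mathcal P$ with*

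$$\mathbb E\,\rho(h)\ge\frac1{340}\sqrt{\frac d{N\log_2(125N)}}.$$

*Proof.* Take shattered pairs $(x_1,k_1),\dots,(x_d,k_d)$. The inputs are distinct, because $g_r(x,k)$ is monotonic in $k$. Let $M=\lceil60\sqrt N\rceil$. For each $r\in\mathcal R$, truncate the entries of $(r(x_i)-k_i)_{i\le d}$ to the range $[-M,M+1]$. This gives a set $V$ of at least $2^d$ vectors over $2M+2\le124\sqrt N$ symbols.

Let $d'$ be the Natarajan dimension of $V$. That is, $d'$ is the largest number of coordinates that have symbols $u_i<v_i$ such that $V$ realizes every combination of these symbols. The bound of Haussler and Long [19] gives

$$2^d\le|V|\le\sum_{j\le d'}\binom dj\binom{2M+2}2^j\le\big(1+d(2M+2)^2\big)^{d'}\le(125N)^{2d'}.$$

Hence $d'\ge d/(2\log_2(125N))$, and in particular $d'\ge1$. Let $\beta=\sqrt{d'/N}/60$, so that $1/M\le\beta\le1/60$.

Let $x$ be uniform on these $d'$ inputs. At each of them a challenger can choose, independently of the others, the *low* option $u_i$ or the *high* option $v_i$. The law of the label at $x_i$ will depend on a parameter $\theta_i\in\{\beta,-2\beta\}$. Let $W_i(\theta,b)$ be the value of $\Phi_{x_i}$ that the better option guarantees against rank $b$, capped above at $4\beta$. Then

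$$\rho(h)\ge\frac1{d'}\sum_iW_i(\theta_i,h(x_i)).$$

We define the label laws so that, for all $b$,

$$-2\beta\le W_i(\theta,b)\le4\beta,\qquad W_i(\beta,b)+W_i(-2\beta,b)\ge\beta. \tag{7}$$

*Case 1: $u_i>-M$.* The low option is exactly the rank $a=k_i+u_i$, and the high option is some larger rank. Let $y=a+1$ with probability $\frac12+\theta$, and $y=a$ otherwise.

- Against $b=a$, the two options give $0$ and $2\theta$.
- Against $b=a+1$, the low option gives $-2\theta$.
- Against any other $b$, the low option gives $1$.

In each situation (7) holds.

*Case 2: $u_i=-M$ and $v_i\le M$.* The high option is one exact rank, and the low option is some smaller rank. Use the mirror image of Case 1.

*Case 3: $u_i=-M$ and $v_i=M+1$.* The ranks $k_i-M+1,\dots,k_i+M$ lie strictly between the two options. With probability $\frac12+\theta$, let $y$ be uniform on the upper $M$ of these ranks. Otherwise let it be uniform on the lower $M$.

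Against a rank $b$ outside this range, one option gives $1$. Against a rank inside, the options give $2\Pr(y>b)-1$ and $2\Pr(y<b)-1$. Their average is $-\Pr(y=b)\ge-1/M$, so $W_i(\theta,b)\ge-\beta$. In addition, $W_i(\beta,b)\ge2\beta$ if $b\le k_i$, and $W_i(-2\beta,b)=4\beta$ if $b>k_i$. So (7) holds again.

Now draw the parameters independently and uniformly. Fix $i$ and all parameters except $\theta_i$. In every case, the Kullback–Leibler divergence between the two laws of the sample is

$$\frac N{d'}\,\operatorname{kl}\!\left(\tfrac12-2\beta\,\middle\|\,\tfrac12+\beta\right)\le\frac N{d'}\cdot\frac{9\beta^2}{1/4-\beta^2}\le\frac{48}{3600},$$

where $\operatorname{kl}$ denotes the divergence between Bernoulli laws. By Pinsker's inequality, the total variation distance is at most $\sqrt{24}/60<1/12$. Then (7) gives

$$\mathbb E\,W_i(\theta_i,h(x_i))\ge\tfrac12\Big(\beta-6\beta\cdot\tfrac1{12}\Big)=\frac\beta4.$$

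So some choice of parameters has $\mathbb E\rho(h)\ge\sqrt{d'/N}/240$. The lower bound on $d'$ completes the proof. ∎

## 5 Boosting for Majority Regret

Algorithm 1 enumerates a cover whose size can be exponential in $d$. We now show that the computation can instead be delegated to a binary learner, at the price of a factor $\log K$ and a worse dependence on the accuracy.

### 5.1 Reduction

A binary learner may return classifiers that are not monotonic in $k$, so we cannot treat them as rankers. We use them as votes on where the label lies. Algorithm 2 runs probabilistic bisection [20] at every input. As in multicalibration [21], it looks for a round in which the base learner finds little to correct.

---

**Algorithm 2** Boosting against challengers

Let $\eta=\sqrt{2\ln K/T}$, and let $v_1(x,y)=1$ for all inputs $x$ and ranks $y$.

**For** $t=1$ **to** $T$

1. Let $h_t(x)$ be the smallest weighted median of the ranks under the weights $v_t(x,\cdot)$.
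2. Obtain $g_t$ from the base binary learner on examples from $\mathcal Q_{h_t}$.
3. With $b=h_t(x)$, define

$$f_t(x,y)=[\![g_t(x,b)=1]\!]\big(2[\![y>b]\!]-1\big)+[\![g_t(x,b-1)=-1]\!]\big(2[\![y<b]\!]-1\big).$$

4. Let $v_{t+1}(x,y)=v_t(x,y)e^{\eta f_t(x,y)}$.

Estimate each $\gamma_t=\mathbb Ef_t(x,y)$ on held-out examples, and return the $h_t$ with the smallest estimate.

---

**Theorem 4.** *Suppose that $\operatorname{err}_{h_t}(g_t)\le\inf_{r\in\mathcal R}\operatorname{err}_{h_t}(g_r)+\alpha$ in every round, and that every $\gamma_t$ is estimated within $\tau$. Then the returned ranker satisfies*

$$\rho(h)\le2\alpha+2\tau+\sqrt{2\ln K/T}.$$

*Proof.* Fix $x$. Because $h_t(x)$ is a median, $f_t(x,\cdot)$ has non-positive mean under the normalized weights $v_t(x,\cdot)$. Its values lie in $[-1,1]$ or in $[-2,0]$. By Hoeffding's lemma, the total weight grows by a factor of at most $e^{\eta^2/2}$ per round. Hence, for every $y$,

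$$\sum_tf_t(x,y)\le\frac{\ln K}\eta+\frac{\eta T}2=\sqrt{2T\ln K}.$$

Taking expectations shows that some $\gamma_t$ is at most $\sqrt{2\ln K/T}$. The selected one is larger by at most $2\tau$.

The computation in Lemma 2 gives $\gamma_t=2(\operatorname{err}_{h_t}(g_{h_t})-\operatorname{err}_{h_t}(g_t))$. The same lemma then gives $\rho(h_t)\le\gamma_t+2\alpha$. ∎

By Hoeffding's inequality, $O(\tau^{-2}\ln(2T/\delta))$ held-out examples suffice with probability $1-\delta$. The weights need not be stored. At a given $x$ they are constant on at most $2T+1$ intervals of ranks. A prediction therefore takes at most $2T$ evaluations of base classifiers and a number of arithmetic operations polynomial in $T$ and $\log K$.

### 5.2 Reverse Reduction

The reverse reduction of Lin and Li [1] encodes binary examples in cost vectors. We have no cost vectors, but random labels can play a similar role.

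Let $\mathcal Q$ be any distribution of binary examples $(x,k,z)$ with $1\le k\le K-1$. The ranks that answer such an example correctly form an interval $F$. It is $\{k+1,\dots,K\}$ if $z=+1$ and $\{1,\dots,k\}$ if $z=-1$. Let $y$ be $\min F$ or $\max F$ with equal probability, and let $\mathcal P$ be the law of $(x,y)$.

**Theorem 5.** *With $\rho$ computed under this $\mathcal P$, every ranker $h$ satisfies*

$$\operatorname{err}_{\mathcal Q}(g_h)\le2\inf_{r\in\mathcal R}\operatorname{err}_{\mathcal Q}(g_r)+\rho(h).$$

*Proof.* Fix $(x,k,z)$, and let $a=r(x)$ and $b=h(x)$.

- If $a\in F$ and $b\notin F$, then $\phi=1$.
- If both lie in $F$, then either $a=b$, or the two ends of $F$ give $\phi=+1$ and $\phi=-1$. The mean is $0$ in both cases.
- If $a\notin F$, then $\phi\ge-1$.

So $\mathbb E_y\phi\ge[\![b\notin F]\!]-2[\![a\notin F]\!]$. Averaging gives $\operatorname{mar}(r,h)\ge\operatorname{err}_{\mathcal Q}(g_h)-2\operatorname{err}_{\mathcal Q}(g_r)$. ∎

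Thus one call to a majority learner solves the binary problem within a factor $2$, and it learns the binary class when the data are noise-free. The latter is impossible when $d=\infty$ [16]. Together with Theorem 2, this shows that arbitrarily small majority regret can be guaranteed over all distributions if and only if $d$ is finite.

## 6 Conclusion

We studied ordinal ranking under a criterion that uses only the order of the ranks. We showed that labels alone suffice to learn a deterministic ranker that no member of a class outvotes by more than $\tilde O(\sqrt{d/N})$, under any strictly V-shaped costs. The rate is tight up to logarithmic factors in $N$ for every class with $1\le d\le N$, and it does not depend on the number of ranks. The key step was anchoring, which turns a guarantee against each fixed challenger into one against all challengers at once.

The majority criterion counts votes, and we make no claim about the expected value of a particular numerical cost. Three questions remain open: whether the logarithmic gap in (1) can be closed, whether an efficient reduction can attain the rate in (1), and whether the factor $2$ in Theorem 5 can be removed.
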